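# When Few Bins Are Not Enough: Testing Shapes of Distributions Defined by Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An *order shape* is a property of distributions over $[n]$ that requires any $h$ probabilities, read from left to right, to satisfy a fixed AND/OR formula of weak comparisons and equalities to zero. Examples include having a fixed number of bins, monotonicity, unimodality, uniformity on the support, and avoiding a permutation pattern.

We show that the sample complexity of testing a non-trivial order shape is controlled by one integer, its *index* $j$, which measures how many distinct probabilities the shape allows in arbitrary arrangement. For a small constant distance and up to polylogarithmic factors, the complexity is $n^{1-1/j}$ when $j\le5$. When $j\ge6$ it lies between $n^{1-1/(2j-5)}$ and $n^{1-2/(5j-13)}$, and some shape attains the lower end.

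Thus every order shape is testable with $n^{1-\Omega(1)}$ samples, and the exponents below $6/7$ are exactly $0,\frac12,\frac23,\frac34,\frac45$. A non-trivial order shape is testable with about $\sqrt n$ samples if and only if histograms with few bins approximate its members. For $2\le j\le5$ and $k$ up to a small constant times $n$, testing for $k$ consecutive pieces of the shape has complexity $k^{1/j}n^{1-1/j}$, in the same sense. All bounds concern samples, not running time.

## 1 Introduction

### 1.1 Motivation and background

Given samples from a distribution over $[n]=\{1,\dots,n\}$, one would like to know whether a simple description fits it. For histograms with $k$ bins, this question was posed by Indyk, Levi, and Rubinfeld [ILR12] and pursued by Canonne [Can16], who asked how $n$ and $k$ interact. The answer at constant distance is $\tilde\Theta(\sqrt{nk})$ [CDKL22].

Histograms also underlie the main general method for testing shapes. If the members of a class are nearly constant on each of a few intervals, one looks for these intervals and tests uniformity on each, using about $\sqrt n$ samples [BKR04, CDGR16, FLV17]. This leaves two questions. Is approximation by few bins *necessary* for such a tester to exist? When few bins are not enough, what determines the cost?

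The lower bound in [Can16] suggests where to look. It permutes the domain at random, and so transfers hardness from a symmetric problem to an ordered one. We show that, for shapes defined by comparisons, symmetric problems are the only source of polynomial hardness below $n^{6/7}$. Above that threshold they still determine the exponent approximately.

### 1.2 Our results

We view a distribution $D$ as the sequence $(D(1),\dots,D(n))$. All sequences are finite and non-negative.

**Definition 1.1.** Let $\Phi(z_1,\dots,z_h)$ be a formula built with $\wedge$ and $\vee$ from the atoms $z_a\le z_b$ and $z_a=0$. The *order shape* $\mathcal P$ defined by $\Phi$ consists of the sequences all of whose length-$h$ subsequences satisfy $\Phi$. It is *non-trivial* if some sequence is not in $\mathcal P$.

The *weight* of a sequence is twice the number of its distinct positive values, plus one if it takes the value $0$. Let $\mathcal S_w$ be the symmetric property of having weight at most $w$. The *index* of a non-trivial $\mathcal P$ is the largest $j$ such that $\mathcal S_j\subseteq\mathcal P$.

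The index lies between $1$ and $2h-1$. It is one less than the smallest weight of an $h$-tuple violating $\Phi$, so it can be read off the formula.

We write $\mathcal P^{(k)}$ for the concatenations of at most $k$ members of $\mathcal P$. If $\mathcal P$ is the shape of being constant, then $\mathcal P^{(k)}$ is the class of $k$-histograms.

Call a shape of index $j$ *braided* if every member can be cut into $O(1)$ intervals, on each of which the entries split into $\lfloor j/2\rfloor$ monotone subsequences. Zero entries are ignored here when $j$ is odd. Throughout, constants may depend on the shape.

**Theorem 1.2 (Upper Bound).** *Let $\mathcal P$ be a non-trivial order shape of index $j$, and set*
$$\kappa=\begin{cases} j&\text{if } j\le5,\\ 2j-5&\text{if } j\ge6\text{ and }\mathcal P\text{ is braided},\\ (5j-13)/2&\text{otherwise.}\end{cases}$$
*For all $n\ge2$, $1\le k\le n$ and $\varepsilon\in(0,1]$, the property $\mathcal P^{(k)}$ can be tested with $k^{1/\kappa}n^{1-1/\kappa}\cdot\mathrm{poly}(\log n,1/\varepsilon)$ samples.*

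**Theorem 1.3 (Lower Bound).** *Let $\mathcal P$ be a non-trivial order shape of index $j\ge2$. There are $\varepsilon_0,c_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $n$:*

*(i) testing $\mathcal P$ requires $\Omega\big(n^{1-1/\max(j,\,2j-5)}\big)$ samples;*

*(ii) for $1\le k\le c_0n$, testing $\mathcal P^{(k)}$ requires $\Omega\big(k^{1/j}n^{1-1/j}/\log^4n\big)$ samples.*

Say that a shape has *exponent* $\alpha$ if its sample complexity is $n^{\alpha+o(1)}$ for every small enough constant $\varepsilon$.

**Corollary 1.4.** *At constant distance, every order shape can be tested with $n^{1-\Omega(1)}$ samples. A non-trivial order shape either has exponent $0,\frac12,\frac23,\frac34$ or $\frac45$, or requires $\Omega(n^{6/7})$ samples at small constant distance. These five exponents and $6/7$ all occur.*

In particular, the progression skips $5/6$. The following examples, in which $s$ is fixed, realize the exponents.

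| Shape | Formula | Index | Exponent |
|---|---|---|---|
| Support size at most $s$ | $\bigvee_{a\le s+1}z_a=0$ | 1 | $0$ |
| At most $s$ bins | $\bigvee_{a\le s}z_a=z_{a+1}$ | 2 | $1/2$ |
| Unimodal | $z_1\le z_2\vee z_3\le z_2$ | 2 | $1/2$ |
| Non-increasing on its support | $z_1=0\vee z_2\le z_1$ | 3 | $2/3$ |
| Avoids the pattern 231 | $z_1\le z_3\vee z_2\le z_1$ | 4 | $3/4$ |
| Support splits into two non-increasing subsequences | $z_1=0\vee z_2\le z_1\vee z_3\le z_2$ | 5 | $4/5$ |
| Splits into $s\ge3$ non-increasing subsequences | $\bigvee_{a\le s}z_{a+1}\le z_a$ | $2s$ | $1-\frac1{4s-5}$ |
| Support splits into $s\ge3$ such subsequences | $z_1=0\vee\bigvee_{a\le s}z_{a+1}\le z_a$ | $2s+1$ | $1-\frac1{4s-3}$ |

The last two families are braided, so they attain the exponent in Theorem 1.3(i) for every $j\ge6$. We also obtain a converse to the histogram method.

**Corollary 1.5.** *For every non-trivial order shape $\mathcal P$, exactly one of the following holds.*

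*(a) Every distribution in $\mathcal P$ is $\varepsilon$-close to a histogram with $\mathrm{poly}(\log n,1/\varepsilon)$ bins, and $\mathcal P$ can be tested with $\sqrt n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ samples.*

*(b) For large $n$, some distribution in $\mathcal P$ is $\Omega(1)$-far from all histograms with at most $n/4$ bins, and testing $\mathcal P$ at small constant distance requires $\Omega(n^{2/3})$ samples.*

We do not determine the exact exponent for non-braided shapes of index at least 6. There, the two values of $\kappa$ differ by a factor of less than $5/4$. We also do not optimize the powers of $\log n$ and $1/\varepsilon$, or bound the running time.

**Comparison with previous work.** The testers of [BKR04, ILR12, ADK15, CDGR16, FLV17, CDKL22] cover the familiar shapes of index 2. They give explicit dependence on $\varepsilon$, and several are efficient and also handle properties such as log-concavity, which is not an order shape. We do not improve these results. For histograms, [CDKL22] proves the bound $\tilde\Theta(\sqrt{nk}/\varepsilon+k/\varepsilon^2+\sqrt n/\varepsilon^2)$. It also explains that the upper bound claimed in [Can16] is incorrect, while the lower bound stands. We use neither bound from [Can16].

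At index 3, uniformity on the support is known to have complexity $\Theta(n^{2/3})$ at constant distance [BC17, DKS18]. We know of no earlier $n^{1-\Omega(1)}$-sample tester for a non-symmetric order shape of index at least 3. By Corollary 1.5, approximation by few bins fails for every such shape.

Forbidden order patterns have also been studied for arrays, with queries and Hamming distance [NRRS17, BC18]. In that model the entries can be read. Here most of them are too small to estimate.

### 1.3 Techniques

**Upper bound.** A shape of index $j$ cannot alternate many times among values of total weight above $j$. A theorem of Klazar on generalized Davenport–Schinzel sequences then shows that, after rounding, each member splits into few intervals of weight at most $j$. After a further refinement, permuting the entries inside each interval preserves the shape. So it suffices to verify the multiset of probabilities on each interval. Such a list of multisets is called an *atlas* in [FLV17], where it is used with conditional samples.

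Our tester counts collisions on all intervals and accepts if some member of the class explains the counts. To prove soundness we use a non-negative polynomial of degree $j$ that nearly vanishes on the local values of that member. For $j=3$ this is the polynomial of [DKS18]. Comparing measures through interpolation and quadrature is classical, and [WY20] uses it for mixtures.

The difficulty here is that probabilities of very different sizes are interleaved and drift along the domain. The larger ones must be resolved to polynomial precision before the smaller ones become visible. This is why we need Klazar's nearly linear bound, and polynomials whose roots move with the position.

**Lower bound.** As in [Can16], we place a symmetric hard instance in random order. We match moments, following [RRSS09, Val11], and obtain the exponent involving $2j-5$ by hiding the remaining discrepancy behind heavy elements, an idea from closeness testing [BFR+00, Val11]. For $k$ pieces, $O(k)$ exceptional elements correct further moments. This adapts the approach of [CDKL22], using the duality with polynomial approximation familiar from [WY16].

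### 1.4 Organization

Section 2 fixes notation and proves the basic property of the index. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and the corollaries.

## 2 Notations and Preliminaries

Distance between distributions is total variation, $\frac12\|D-D'\|_1$. A tester receives $n$, $\varepsilon$ and independent samples from $D$. With probability at least $2/3$, it must accept if $D$ has the property, and reject if $D$ is at distance at least $\varepsilon$ from every distribution that has it.

For a sequence $y$ and a set $S$ of positions, write $y(S)=\sum_{i\in S}y_i$ and $m_d(y,S)=\sum_{i\in S}y_i^d$. The *variation* of a sequence is the sum of the distances between consecutive terms.

Fix a non-trivial order shape $\mathcal P$, defined by a formula in $h$ variables, of index $j=2r+\delta$ with $\delta\in\{0,1\}$. The shape is closed under taking subsequences. Since the formula has no negations, it is also closed under applying to all entries a non-decreasing map $\varphi$ with $\varphi(0)=0$. In particular, it is closed under scaling.

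A *band* is either the set $\{0\}$, of weight 1, or an interval of $(0,\infty)$, of weight 2. A set of positions *meets* a band if the sequence takes a value in that band there.

**Lemma 2.1.** *Let $y\in\mathcal P$, and consider disjoint bands of total weight $w>j$. There are no $h$ disjoint intervals of positions that each meet all these bands.*

*Proof.* Suppose there are, and let $z\in\mathcal S_w$ have length $h$. If $w$ is even, $z$ has at most $w/2$ distinct values. If $w$ is odd, one band is $\{0\}$ and $z$ has at most $(w-1)/2$ distinct positive values.

In both cases there is a non-decreasing $\varphi$ with $\varphi(0)=0$, constant on each band, such that every entry of $z$ is the image of a band. Choosing one suitable position from each interval exhibits $z$ as a subsequence of $\varphi(y)$. Hence $\mathcal S_w\subseteq\mathcal P$, a contradiction. $\square$

**Poissonization.** With $\mathrm{Poisson}(M)$ samples from $D$, the numbers $N_i$ of occurrences of the elements are independent, and $N_i\sim\mathrm{Poisson}(MD(i))$. Our tester rejects if such a sample would have size above $100M$, which happens with probability at most $1/100$.

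## 3 Upper bound: one tester for all order shapes

The case $j=1$ is simple. By Lemma 2.1 with the band $(0,\infty)$, each $D'\in\mathcal P^{(k)}$ has support size less than $kh$. Its distance to $D$ is the maximum of $D'(S)-D(S)$ over subsets $S$ of its support. With $O(k\log n/\varepsilon^2)$ samples we can estimate $D(S)$ within $\varepsilon/3$ for all sets of size less than $kh$, which suffices. From now on, $j\ge2$.

### 3.1 Tools from previous work

A word is *$t$-sparse* if any $t$ or fewer consecutive letters are distinct. A *$(t,s)$-formation* is a concatenation of $s$ permutations of the same $t$ letters.

**Theorem 3.1** ([Kla92]; see also [Niv10, Section 1.2]). *Fix $t\ge2$ and $s$. A $t$-sparse word over $L$ letters that has no $(t,s)$-formation as a subsequence has length $O(L\log 2L)$.*

Klazar's bound is stronger, but this form is enough. We also need a standard concentration bound for the collision counts
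$$Z_d(S)=\sum_{i\in S}N_i(N_i-1)\cdots(N_i-d+1).$$

**Fact 3.2.** *Let $G\subseteq[n]$ and $x\in[0,1]^G$, and let $N_i\sim\mathrm{Poisson}(x_i)$ be independent. There is $B=O(\log^{j+1}n)$, not depending on $x$, such that for any fixed family of $O(n^4)$ sets $S\subseteq G$, with probability at least $19/20$,*
$$\Big|\sqrt{Z_d(S)}-\sqrt{m_d(x,S)}\Big|\le B\qquad\text{for all }1\le d\le j \tag{1}$$
*holds for every $S$ in the family.*

*Proof.* The $i$-th summand of $Z_d$ has mean $x_i^d$ and second moment $O(x_i^d)$. Replace it by zero when $N_i$ exceeds a large multiple of $\log n$. With probability $0.99$ this changes nothing, and it changes the total expectation by at most 1. Bernstein's inequality and a union bound give $|Z_d-m_d|=O(\sqrt{m_d\log n}+\log^{j+1}n)$, which implies (1). $\square$

### 3.2 Proof of Theorem 1.2

Set $\gamma=\varepsilon/20$ and $\Lambda=2\log_2(n)/\varepsilon$. For a large constant $C_0$, put
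$$\eta=\Lambda^{-C_0},\qquad M=\eta^{-4}k^{1/\kappa}n^{1-1/\kappa},\qquad \mu=\gamma M/n,\qquad x=M\cdot D.$$
We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$, where the exponent does *not* depend on $C_0$.

If $M>n$, we learn $D$ using $O(n/\varepsilon^2)$ samples. So assume $M\le n$. Then $\mu<1$ and $\log(1/\mu)\lesssim1$. Since $\kappa\ge2$ and $M\mu^{\kappa-1}=\gamma^{\kappa-1}\eta^{-4\kappa}k$, we have
$$k\,\theta^{1-\kappa}\lesssim\eta^8M\qquad\text{for all }\theta\ge\mu. \tag{2}$$

**Two structural lemmas.** Fix a sequence and disjoint bands covering its values. An interval of positions is *simple* if the bands it meets have total weight at most $j$. Single positions are simple. The *greedy partition* repeatedly removes the longest simple prefix.

**Lemma 3.3.** *Let $y\in\mathcal P$ and $L\ge1$. At most $O(L\log2L)$ intervals of the greedy partition meet only the $L$ lowest bands.*

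*Proof.* Merge all other bands into one. Extend each interval in question by the next position, discarding the last interval of the partition. The extended intervals are not simple, even after the merge. Keeping every second one gives a disjoint family.

If $j=2r$, each kept interval meets at least $r+1$ bands. If $j=2r+1$, each meets at least $r+1$ positive bands, and we use only these. In either case any $r+1$ usable bands have total weight above $j$.

Going from left to right, label each kept interval with a usable band that it meets and that differs from the previous $r$ labels. The labels form an $(r+1)$-sparse word over at most $L+1$ letters. By Lemma 2.1 it contains no $(r+1,h)$-formation. Now apply Theorem 3.1. $\square$

**Lemma 3.4.** *Let $y\in\mathcal P^{(k)}$ have length $n$ and sum $M$. There are a sequence $\tilde y$ with $\|y-\tilde y\|_1\le2\gamma M$ and a partition $\mathcal I$ of $[n]$ into $\lesssim k$ intervals such that:*

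*(i) the restriction of $y$ to each $I\in\mathcal I$ is in $\mathcal P$;*

*(ii) every sequence obtained by permuting $\tilde y$ inside the intervals of $\mathcal I$ is in $\mathcal P^{(k)}$.*

*Proof.* Obtain $\tilde y$ by rounding each entry down to the set $\{0\}\cup\{\mu(1+\gamma)^s:s=0,1,\dots\}$. The total error is at most $n\mu+\gamma M=2\gamma M$. Each of the pieces stays in $\mathcal P$, and $\tilde y$ has $\lesssim1$ distinct values. Take these values as bands. By Lemma 3.3, each piece splits into $\lesssim1$ simple intervals, each with at most $j$ distinct values.

Call an interval *saturated* if it is a single position, or if it contains $h$ disjoint subintervals that each show all its values. From an unsaturated interval, repeatedly remove the shortest prefix that shows all its values. This happens fewer than $h$ times. Separate the last position from each removed prefix. We obtain fewer than $2h$ intervals, each of which is a single position or has fewer distinct values. By recursion, each simple interval splits into at most $(2h)^j$ saturated ones. These form $\mathcal I$.

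Any word of length at most $h$ over the values of a saturated interval with more than one position occurs in it as a subsequence. So after permuting inside the intervals, every length-$h$ subsequence of a piece is one that already occurred in that piece of $\tilde y$. $\square$

**The tester.** An *interval of $G$* is the intersection of $G$ with an interval. A vector *fits* a sample on $S$ if it satisfies (1) in place of $x$. Step 3 below is needed only for $j=5$.

> **Algorithm 1**
>
> 1. Draw $O(M\log n/\gamma^2)$ samples, and let $\hat x$ be $M$ times the empirical distribution. Set $G=\{i:\hat x_i<1/2\}$.
> 2. Draw a second sample, of size $\mathrm{Poisson}(M)$.
> 3. Choose any $y'\in[0,1]^G$ that fits the second sample on every interval of $G$, and reject if there is none. For each $\tau\in[\mu,1]$ that is an integer power of $1+\eta$, put $\sigma_\tau=\eta^{-4}\tau^{-2}$ and $\chi_\tau(\lambda)=\lambda(1-\lambda/\tau)^2$. Cut $G$ from left to right into *$\tau$-cells*, closing a cell as soon as its $y'$-mass reaches $\sigma_\tau$. Let $U_\tau$ be the union of the $\tau$-cells $C$ with $\sum_{i\in C}\chi_\tau(y'_i)\ge\eta\sigma_\tau$. Then draw a third sample, of size $\mathrm{Poisson}(M)$.
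> 4. Accept if and only if some $y\in\mathcal P^{(k)}$ of length $n$ and sum $M$ satisfies all of the following:
>    - $y_i\le1$ on $G$, and $|y_i-\hat x_i|\le\gamma\hat x_i$ outside $G$;
>    - $y$ fits the second sample on every interval of $G$;
>    - $y$ fits the third sample on $U_\tau\cap I$, for every $\tau$ and every interval $I$.

**Outline and correctness.** The number of samples is as claimed. By a Chernoff bound, with probability $19/20$ we have $|\hat x_i-x_i|\le\frac\gamma4\max(x_i,1)$ for all $i$. Then $x$ satisfies the first condition of Step 4.

The second and third samples are each independent of the sets on which they are used. Since $\eta^{-4}\le n$, there are $O(n^4)$ such sets. By Fact 3.2, $x$ satisfies all three conditions with probability greater than $2/3$. We condition on this event.

*Completeness.* If $D\in\mathcal P^{(k)}$, then $y=x$ is a valid choice and the tester accepts.

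*Soundness.* Suppose the tester accepts with witness $y$. By the triangle inequality in (1),
$$|m_d(x,S)-m_d(y,S)|\lesssim\sqrt{m_d(y,S)}+1\qquad(1\le d\le j) \tag{3}$$
whenever $S$ is an interval of $G$ or a set $U_\tau\cap I$. On intervals of $G$, the same holds with $y'$ in place of $x$.

Take $\tilde y$ and $\mathcal I$ from Lemma 3.4. Let $Q=\lceil1/\gamma\rceil+1$, and define
$$f_\theta(\lambda)=\frac1{1+(\lambda/\theta)^Q},\qquad \Delta_\theta(S)=\Big|\sum_{i\in S}\big(f_\theta(x_i)-f_\theta(y_i)\big)\Big|.$$
So $\Delta_\theta$ compares smoothed counts of the entries below $\theta$. The main work is the following estimate.

**Proposition 3.5.** *For every $\theta\in[\mu,1]$, we have $\ \theta\sum_{I\in\mathcal I}\Delta_\theta(I\cap G)\lesssim\sqrt\eta\,M$.*

Assume it for now. On each set $S=I\cap G$, match the entries of $x$ and $y$ in sorted order. The $\ell_1$ cost of this matching is
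$$\int_0^1\big|\#\{i\in S:x_i\le\theta\}-\#\{i\in S:y_i\le\theta\}\big|\,d\theta.$$
Smoothing changes this little, because
$$\int_0^\infty|f_\theta(\lambda)-\mathbf 1[\lambda\le\theta]|\,d\theta\le\frac\lambda{Q+1}+\frac\lambda{Q-1}\le2\gamma\lambda.$$
For large $C_0$, the total cost of the matchings is therefore at most
$$4\gamma M+n\mu+\int_\mu^1\sum_{I\in\mathcal I}\Delta_\theta(I\cap G)\,d\theta\le6\gamma M.$$

Outside $G$, the sequences $x$ and $y$ differ by at most $2\gamma M$ in total. Replacing $y$ by $\tilde y$ costs another $2\gamma M$. So some permutation of $\tilde y$ inside the intervals of $\mathcal I$ is within $10\gamma M$ of $x$. By Lemma 3.4 it lies in $\mathcal P^{(k)}$. After normalization it is a distribution at distance at most $10\gamma<\varepsilon$ from $D$, which proves soundness.

It remains to prove Proposition 3.5. Fix $\theta\in[\mu,1]$ and write $\Delta=\Delta_\theta$.

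#### 3.2.1 A polynomial certificate with moving roots

Put $g=\max(j-3,0)$ and $\mathrm{cost}(a)=\theta^{3-j}a^{-2}(a/\theta)^g$.

**Lemma 3.6.** *Let $S$ be an interval of $G$ or a set $U_\tau\cap I$. Let $a_1,\dots,a_r\in[\theta,2]$, where $a=a_1$ is the largest, and suppose that $y_i\le a$ on $S$. For each $l\in[r]$, let $(b_{l,i})_{i\in S}$ be a non-negative sequence of variation $O(a_l)$ with $a_l/2\le\theta+b_{l,i}\le a_l$. Define*
$$\omega_i(\lambda)=\Big(\frac\lambda\theta\Big)^{\delta}\prod_{l=1}^r\Big(\frac{\lambda-b_{l,i}}{a_l}\Big)^2.$$
*Then*
$$\theta\Delta(S)\lesssim\sqrt{\mathrm{cost}(a)\,y(S)}+\mathrm{cost}(a)+\theta\sum_{i\in S}\omega_i(y_i).$$

*Proof.* Give polynomials the norm $\|\sum_dc_d\lambda^d\|=\sum_d|c_d|a^d$. For a sequence $p=(p_i)_{i\in S}$ of polynomials, let $\|p\|_*$ be $\max_i\|p_i\|$ plus the variation of the sequence in this norm. Both norms are submultiplicative.

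Every prefix $S'$ of $S$ satisfies (3), with $m_d(y,S')\le a^{d-1}y(S)$. Suppose the $p_i$ have degree at most $j$. Summing by parts in each coefficient, and using $a\le2$, gives
$$\Big|\sum_{i\in S}\big(p_i(x_i)-p_i(y_i)\big)\Big|\lesssim\|p\|_*\Big(a^{-(j+1)/2}\sqrt{y(S)}+a^{-j}\Big). \tag{4}$$

Each of the $j$ linear factors of $\omega$ has $*$-norm $O(a/\theta)$, and the two with $l=1$ have $*$-norm $O(1)$. Hence $\|\omega\|_*=O((a/\theta)^{j-2})$.

By partial fractions, $f_\theta(\lambda)$ is the average of $\zeta/(\zeta-\lambda)$ over the $Q$ solutions of $\zeta^Q=-\theta^Q$. Fix one such $\zeta$. It has modulus $\theta$ and makes an angle of at least $\pi/Q$ with the positive axis. So for all $b\ge0$,
$$|\zeta-b|\ge(\theta+b)\sin\frac{\pi}{2Q}\ge\frac{\theta+b}Q.$$
It follows that the scalar sequence $a_l/(\zeta-b_{l,i})$ has modulus at most $2Q$ and variation $O(Q^2)$. Therefore the sequence $1/\omega_i(\zeta)$ has $*$-norm $\lesssim1$. Now write
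$$\frac\zeta{\zeta-\lambda}=p_i(\lambda)+\frac\zeta{\zeta-\lambda}\cdot\frac{\omega_i(\lambda)}{\omega_i(\zeta)},\qquad p_i(\lambda)=\frac{\zeta}{\omega_i(\zeta)}\cdot\frac{\omega_i(\zeta)-\omega_i(\lambda)}{\zeta-\lambda}.$$
The polynomial $\zeta(\zeta^d-\lambda^d)/(\zeta-\lambda)$ has norm at most $da^d$. Thus $\|p\|_*\lesssim(a/\theta)^{j-2}$.

For $\lambda\ge0$ we have $\omega_i(\lambda)\ge0$, and the remainder term has modulus $\lesssim\omega_i(\lambda)$. Apply (4) to $p$. Apply it also to $\omega$, in order to bound $\sum\omega_i(x_i)$ in terms of $\sum\omega_i(y_i)$. Averaging over $\zeta$ gives
$$\theta\Delta(S)\lesssim\theta^{3-j}\Big(a^{(j-5)/2}\sqrt{y(S)}+a^{-2}\Big)+\theta\sum_{i\in S}\omega_i(y_i).$$
Since $a\ge\theta$, both $\theta^{6-2j}a^{j-5}$ and $\theta^{3-j}a^{-2}$ are at most $\mathrm{cost}(a)$. $\square$

Call $\theta\omega_i(y_i)$ the *bias* at position $i$. We will partition the sets $I\cap G$ and apply Lemma 3.6 to the parts. Since $\Delta$ is subadditive, the Cauchy–Schwarz inequality shows that these parts contribute $\lesssim\eta M$ to Proposition 3.5, provided that
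$$\text{their total cost and their total bias are both }\lesssim\eta^2M. \tag{5}$$

To control the bias, we use two families of bands. For $t\in\{0,g\}$, let $\mathcal B_t$ be a partition of $[0,1]$ into bands with the following properties:

- the band containing $v$ has length at most $\eta(\mu+v)\big(\theta/(\theta+v)\big)^{t/2}$;
- for every $a\ge\theta$, the number of bands intersecting $[0,a]$ is $\lesssim\eta^{-1}(a/\theta)^{t/2}$.

To construct it, cut $(0,1]$ into $O(\log(1/\mu))$ ranges on which $\mu+v$ varies by a factor of at most 2, and subdivide each range evenly.

**Lemma 3.7.** *In the setting of Lemma 3.6, suppose that $y_i$ lies in the same band of $\mathcal B_t$ as some root $b_{l,i}$. If $t=g$, or if $y_i\le8\min_{l'}a_{l'}$, then the bias at $i$ is $O(\eta^2)(\mu+y_i)$. All such positions together therefore have bias $O(\eta^2M)$.*

*Proof.* Put $u=\theta+y_i$. Then $a_l\ge u/2$ and $\mu+y_i\le u$. So the two factors belonging to $b_{l,i}$ have product at most
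$$4\eta^2\,\frac{\mu+y_i}{u}\Big(\frac\theta u\Big)^t.$$
Each of the other $j-2$ factors has absolute value at most $u/\theta$. Since $j-2\le g+1$, this settles the case $t=g$. In the other case, the remaining factors are $O(1)$, except for $(y_i/\theta)^\delta\le u/\theta$. $\square$

#### 3.2.2 Proof of Proposition 3.5 for $j\ne5$

**Index at most 4, and general shapes of index at least 6.** Take the greedy partition of $y$ on each $I\cap G$ with respect to $\mathcal B_g$. On each part $S$, use constant roots. Let $b_1=\max_Sy$, take one value of $y$ from each other positive band that $S$ meets, and set the remaining roots to zero. Put $a_l=\theta+b_l$.

If $y$ has a zero in $S$, then either $\delta=1$ or one of the roots is zero. So zero entries have no bias, and Lemma 3.7 bounds the total bias by $O(\eta^2M)$.

By Lemma 3.3, each $I$ contains $\lesssim\eta^{-2}(a/\theta)^{g/2}$ parts with $a_1\le a$. Grouping the parts by dyadic ranges of $a_1$, we find that the total cost is
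$$\lesssim k\eta^{-2}\max_{\theta\le a\le2}(a/\theta)^{g/2}\mathrm{cost}(a)\ \lesssim\ k\eta^{-2}\big(\theta^{1-j}+\theta^{3-j-3g/2}\big).$$
Here we used that a power of $a$ is largest at an endpoint. For $j\le4$ the first term dominates. For $j\ge6$ the second dominates, and it equals $\theta^{1-(5j-13)/2}$. In both cases (2) gives (5).

**Braided shapes of index at least 6.** Cut each $I\cap G$ into $O(1)$ intervals as in the definition. On each of them, extend the $r$ monotone subsequences to monotone sequences $(b_{l,i})$ with values in $[0,1]$, defined at every position.

Cut further into $O(\log(2/\theta))$ intervals on which each $\theta+b_{l,i}$ varies by a factor of at most 2. On each of these, let $a_l$ be the maximum of $\theta+b_{l,i}$, numbered so that $a_1$ is the largest. Monotonicity gives the variation bound in Lemma 3.6.

Every $y_i$ is a root of $\omega_i$, so there is no bias. The total cost is
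$$\lesssim k\max_a\mathrm{cost}(a)\lesssim k\theta^{6-2j}=k\theta^{1-\kappa}.$$
Again (2) gives (5).

#### 3.2.3 Proof of Proposition 3.5 for $j=5$

Here $r=2$, $\delta=1$, and $\mathrm{cost}(a)=\theta^{-4}$ for all $a$. An arbitrary shape need not be braided. We use instead the fact that, where small positive entries are frequent, the large entries cannot oscillate much. The sets $U_\tau$ locate these places.

Take the greedy partition of $y$ on each $I\cap G$ with respect to $\mathcal B_0$. This gives $\lesssim k\eta^{-2}$ intervals $J$. We apply Lemma 3.6 at most three times in each, so the total cost satisfies (5).

Fix $J$, which meets at most two positive bands. Let $v=\max_Jy$. Let $b$ be a value of $y$ from the other positive band that $J$ meets, or $b=v$ if there is none. Set $a_1=\theta+v$, $a_2=\theta+b$ and $b_{2,i}=b$. Zero entries have no bias, since $\delta=1$.

If $v\le8a_2$, apply Lemma 3.6 to $J$ with $b_{1,i}=v$. Lemma 3.7 covers all positive entries.

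Now suppose $v>8a_2$. Choose $\tau$ from Step 3 with $v\le\tau\le(1+\eta)v$, and write $\sigma=\sigma_\tau$ and $\chi=\chi_\tau$. Call an entry of $y$ in $J$ *high* if it is in the band of $v$, and *low* if it is in the band of $b$. The roots $b_{1,i}$ will always be high values. Low entries are at most $2a_2$, so Lemma 3.7 covers them. High entries satisfy
$$|1-y_i/\tau|\le3\eta,\qquad \theta\omega_i(y_i)\le\theta^{-2}y_i(y_i-b_{1,i})^2. \tag{6}$$

The vectors $x$, $y$ and $y'$ all fit the second sample, and $\sigma\ge\eta^{-4}$ is much larger than $B^2$. So every $\tau$-cell $C$ has $x(C),y(C)\le2\sigma$. Every cell except the last also has $y(C)\ge\sigma/2$.

Call a cell *inner* if it lies in $J$ and is not the last cell of $G$. On an inner cell, $m_d(y,C)\le2\sigma\tau^{d-1}$. Hence (3) gives, for $u\in\{x,y'\}$,
$$\Big|\sum_{i\in C}\big(\chi(u_i)-\chi(y_i)\big)\Big|\lesssim\frac{\sqrt\sigma}\tau+\frac1{\tau^2}\le2\eta^2\sigma. \tag{7}$$
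For large $C_0$, the left side is therefore at most $\eta\sigma/2$. We divide $J$ into three kinds of parts.

**The ends.** Removing the inner cells leaves at most two intervals, each contained in a cell. Apply Lemma 3.6 to each with $b_{1,i}=v$. By (6), their high entries have total bias $O(\theta^{-2}\sigma\tau^2)=O(\eta^{-4}\theta^{-2})$.

**Inner cells in $U_\tau$.** Their union $S$ is the intersection of $U_\tau$ with an interval. By (7), each such cell has $\sum\chi(y_i)\ge\eta\sigma/2$. High entries contribute at most $18\eta^2\sigma$ to this sum. So *each of these cells contains a low entry.*

On a cell with high entries, let $b_{1,i}$ be the largest of them, and let $o_C$ be the largest minus the smallest. Extend $b_1$ to the rest of $S$ without increasing its variation. If $S$ has no high entries, take $b_{1,i}=v$.

Split the band of $v$ at a threshold $\xi$. Together with the band of $b$, this gives three bands of total weight 6. By Lemma 2.1, fewer than $h$ of our cells have high entries on both sides of $\xi$. Likewise $b_1$ crosses $\xi$ fewer than $2h$ times: each crossing gives an interval meeting all three bands, and alternate crossings give disjoint intervals.

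Integrating over $\xi$, we get $\sum_Co_C\le h\tau$, and the variation of $b_1$ is at most $2h\tau=O(a_1)$. So Lemma 3.6 applies to $S$ as a whole. By (6), its high entries have total bias at most
$$2\sigma\theta^{-2}\sum_Co_C^2=O(\eta^{-4}\theta^{-2}).$$

Summed over all $J$, the high entries in these first two kinds of parts have bias $\lesssim k\eta^{-6}\theta^{-4}$. This is $\lesssim\eta^2M$ by (2), so (5) holds.

**Inner cells outside $U_\tau$.** We bound these directly. By (7), both $\sum_C\chi(x_i)$ and $\sum_C\chi(y_i)$ are at most $2\eta\sigma$.

Write $\theta(1-f_\theta(\lambda))=\lambda\psi(\lambda/\theta)$, where $\psi(s)=s^{Q-1}/(1+s^Q)$. We have $0\le\psi\le1$ and $|s\psi'(s)|\le Q$. Therefore
$$|\psi(\lambda/\theta)-\psi(\tau/\theta)|\le2Q\,|1-\lambda/\tau|.$$
By the Cauchy–Schwarz inequality and (3),
$$\theta\Delta(C)\le|x(C)-y(C)|+2Q\sum_{u\in\{x,y\}}\Big(u(C)\sum_{i\in C}\chi(u_i)\Big)^{1/2}\lesssim\sqrt\sigma+\sqrt\eta\,\sigma\lesssim\sqrt\eta\,y(C).$$
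Over all $J$, these cells are disjoint and contribute $\lesssim\sqrt\eta M$. This completes the proof of Proposition 3.5, and of Theorem 1.2. $\square$

## 4 An information-theoretic lower bound

Theorem 1.3 consists of the next two propositions. In both, $j\ge2$, $n$ is large, and the distance is a small enough constant.

**Proposition 4.1.** *Testing $\mathcal P$ requires $\Omega(n^{1-1/j})$ samples. If $j\ge6$, it requires $\Omega(n^{1-1/(2j-5)})$ samples.*

**Proposition 4.2.** *For $1\le k\le c_0n$, testing $\mathcal P^{(k)}$ requires $\Omega(k^{1/j}n^{1-1/j}/\log^4n)$ samples.*

Each proof constructs random variables $X,X'\in[0,1]$. Let $x$ and $x'$ consist of $n$ independent copies of $X$ and $X'$, respectively. We will ensure the following, for some $m\to\infty$.

- With probability $0.99$, $x$ has the property and sum at least $m$.
- With probability $0.99$, $x'$ has sum at least $m$ and its normalization is $\Omega(1)$-far from the property.
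- The laws of the count vectors $(\mathrm{Poisson}(x_i))_i$ and $(\mathrm{Poisson}(x'_i))_i$ are at distance at most $0.1$.

Listed in random order, the first counts form $\mathrm{Poisson}(\|x\|_1)$ independent samples from $x/\|x\|_1$, and similarly for $x'$. A tester using at most $m/2$ samples would distinguish the two laws with advantage greater than $0.1$. So $\Omega(m)$ samples are necessary.

We use two standard facts about moments.

**Fact 4.3.** *Let $w\ge2$, and let $V'$ be uniform on $\lfloor w/2\rfloor+1$ distinct points of $[1,2]$. There is a random variable $V\in[0,2]$ whose set of values has weight at most $w$, and which has the same moments as $V'$ of all orders below $w$.*

*Proof.* For $w=2s$, use Gauss quadrature for the law of $V'$. It has $s$ nodes in $[1,2]$ and positive weights, and it is exact up to degree $2s-1$.

For $w=2s+1$, take the Gauss nodes $t_l$ and weights $q_l$ of the measure $\lambda\Pr[V'\in d\lambda]$. Put mass $q_l/t_l$ at $t_l$, and the remaining mass at $0$. This rule is exact up to degree $2s$. The mass at $0$ equals $\mathbb E\prod_l(1-V'/t_l)^2$, which is non-negative. $\square$

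**Fact 4.4.** *Let $X,X'\in[0,b]$, with $b\le1$, have equal moments of all orders below $w$. Put $e_d=|\Pr[\mathrm{Poisson}(X)=d]-\Pr[\mathrm{Poisson}(X')=d]|$. Then*
$$e_d\le\frac{3b^w}{d!}\qquad\text{and}\qquad\sum_de_d\le\sum_{t\ge w}\frac{(2b)^t}{t!}.$$

*Proof.* Expanding the exponential gives $e_d\le\sum_{t\ge\max(w,d)}b^t/(d!\,(t-d)!)$. Both bounds follow. $\square$

### 4.1 Proof of Proposition 4.1

**The first bound.** Take $V,V'$ from Fact 4.3 with $w=j$. Let $\rho=cn^{-1/j}$ for a small constant $c$, and set $X=\rho V$ and $X'=\rho V'$. Then $x\in\mathcal S_j\subseteq\mathcal P$. Both sums are at least $m=\rho n/2$ with high probability, since $\mathbb EV=\mathbb EV'\ge1$. By Fact 4.4, the count vectors are at distance $O(n\rho^j)\le0.1$.

We show that $x'$ is far even from $\mathcal P^{(k)}$, for $k\le c_0n$. Divide $[n]$ into windows of length $h(r+1)$. Call a window *bad* if $x'$ there consists of the $r+1$ values of $\rho V'$ in increasing order, repeated $h$ times. With high probability there are $\Omega(n)$ bad windows.

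Surround these values by disjoint positive bands of radius $\Omega(\rho)$. Their total weight is $2r+2>j$. For any $y\in\mathcal P^{(k)}$, all but at most $k$ bad windows lie inside a piece of $y$. By Lemma 2.1, in each such window some $y_i$ differs from $x'_i$ by $\Omega(\rho)$. For small $c_0$ we get $\|x'-y\|_1=\Omega(\rho n)$, while $\|x'\|_1=O(\rho n)$. This is the required constant distance.

**The second bound.** Let $j\ge6$, and take $V,V'$ from Fact 4.3 with $w=j-2$. Let $\rho=cn^{-1/(2j-5)}$. Let $X$ equal $1$ with probability $\rho$, and $\rho V$ otherwise. Define $X'$ from $V'$ in the same way. The extra value adds weight 2, so again $x\in\mathcal S_j$. Both sums are $\Theta(\rho n)$ with high probability.

The value 1 ensures that each count $d$ has probability at least $\rho/(3\,d!)$ under both laws. By Fact 4.4, the $\chi^2$ divergence in one coordinate is at most
$$\sum_d\frac{\big(3(2\rho)^{j-2}/d!\big)^2}{\rho/(3\,d!)}=O(\rho^{2j-5}).$$
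The divergence between the count vectors is thus at most $(1+O(\rho^{2j-5}))^n-1$. For small $c$, their distance is at most $0.1$.

The variable $X'$ has $r+1$ positive values. Surround each value $v$ by the band $[(1-c')v,(1+c')v]$, with a constant $c'$ small enough to make the bands disjoint. Cut $[n]$ into $h$ nearly equal intervals. With high probability, each value carries $x'$-mass $\Omega(\rho n)$ in each interval. By Lemma 2.1, any $y\in\mathcal P$ misses one of the bands in one of the intervals. Hence $\|x'-y\|_1=\Omega(\rho n)$. $\square$

### 4.2 Proof of Proposition 4.2

Take $V,V'$ from Fact 4.3 with $w=j$. Let $d=\lceil\log n\rceil$ and $\rho=c(k/n)^{1/j}/d^4$. On polynomials of degree at most $d$, with the supremum norm on $[0,1]$, consider the functional
$$T(p)=\mathbb E\,p(\rho V')-\mathbb E\,p(\rho V).$$
It vanishes in degrees below $j$. By Taylor's theorem and Markov's inequality for polynomials, $\|p'\|_\infty\le2d^2\|p\|_\infty$, we have
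$$|T(p)|=O(\rho^j)\|p^{(j)}\|_\infty=O\big((\rho d^2)^j\big)\|p\|_\infty.$$

By the Hahn–Banach and Riesz theorems, $T$ is represented by a signed measure $\nu_+-\nu_-$ on $[0,1]$ of total variation $O((\rho d^2)^j)$. Since $T(1)=0$, the two parts have the same mass $\beta$. We have $(\rho d^2)^j\le ck/n$, and also $(\rho d^2)^j\le\rho^2d^4\le c\rho$. Thus
$$\beta=O(c)\min(k/n,\rho).$$

With probability $1/(1+\beta)$, let $X=\rho V$. Otherwise draw $X$ from $\nu_+/\beta$, and call the entry *exceptional*. Define $X'$ in the same way from $\rho V'$ and $\nu_-$. Then $X$ and $X'$ have equal moments up to order $d$. By Fact 4.4, the count vectors are at distance at most $n\sum_{t>d}2^t/t!=o(1)$.

For small $c$, with probability $0.999$ the vector $x$ has at most $k/3$ exceptional entries. Make each of them a piece of its own. The runs between them lie in $\mathcal S_j$. There are at most $2\lfloor k/3\rfloor+1\le k$ pieces, so $x\in\mathcal P^{(k)}$.

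Since $\mathbb EX'=O(\rho)$, we have $\|x'\|_1=O(\rho n)$ with probability $0.999$. The vector $x'$ still has $\Omega(n)$ bad windows with high probability. By the argument of Section 4.1, its normalization is $\Omega(1)$-far from $\mathcal P^{(k)}$. Finally, both sums are at least $m=\rho n/2$ with high probability. $\square$

### 4.3 Proof of the corollaries

Corollary 1.4 follows from Theorems 1.2 and 1.3(i) with $k=1$, together with the examples in the table.

For Corollary 1.5, suppose first that $j\le2$. If $j=1$, members of $\mathcal P$ have bounded support. If $j=2$, the sequence $\tilde y$ in the proof of Lemma 3.4 is constant on each simple interval, and its normalization is the required histogram. Theorem 1.2 supplies the tester, so (a) holds.

If $j\ge3$, then $\mathcal P$ contains the uniform distribution on the odd numbers. A histogram with at most $n/4$ bins is constant on $\Omega(n)$ of the pairs $\{2i-1,2i\}$. Each such pair contributes at least $1/n$ to the $\ell_1$ distance. Together with Theorem 1.3(i), this gives (b). $\square$
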